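# How Many Pseudo-Points Does Spatial Nonlinear ICA Need? Lower Bounds from Sphere Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

The $t$-process nonlinear ICA algorithm of Hälvä et al. replaces the likelihood by one Gaussian factor per pseudo-point, so its pseudo-likelihood has a block-diagonal precision. We show that this has a price which no choice of locations or weights removes. We consider a periodic $d$-dimensional lattice with $m\to\infty$ sites, squared-exponential kernels, Gaussian noise, and a known smooth bi-Lipschitz mixing function with bounded derivatives.

With a dense precision, the variational gap vanishes above an explicit number of pseudo-points. With a block-diagonal precision, the gap diverges until that number is multiplied by the reciprocal of the Cohn–Elkies sphere packing bound, which is exponential in $d$. For isotropic kernels this factor is exact in dimensions 1, 8 and 24, and, by a recent computer-assisted result, in dimension 2. For anisotropic components that the mixing function couples, the factor is unbounded already in the plane. In a linear Gaussian example, $\sqrt m$ pseudo-points with a dense precision are exact, while $m/8$ with a block-diagonal precision leave a constant gap.

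The lower bounds hold for all degrees of freedom. For finite degrees of freedom, the upper bounds allow an arbitrary variational distribution for the scale variables.

## 1 INTRODUCTION

Identifiable latent features are useful only if they can be inferred at a reasonable cost. For spatial data this is a serious constraint, since exact inference with a Gaussian process (GP) prior is cubic in the number of sites. The usual remedy is to summarize the latent fields at a small number $J$ of pseudo-points (Titsias, 2009).

Hälvä et al. (2024) brought this approach to nonlinear ICA. Their models, tp-NICA and gp-NICA, have $N$ independent $t$-process or GP components on an index set of any dimension. Their algorithm attaches an $N\times N$ precision matrix to each pseudo-point and costs $O((NJ)^3)$. They chose $J$ empirically and report it to be the main determinant of running time. It is therefore natural to ask how small $J$ could be made if all locations and precisions were optimized perfectly.

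Existing theory does not answer this. The bounds of Burt et al. (2020) concern GP regression with a dense pseudo-likelihood precision. Diagonal precisions have been reported to lose little or nothing in comparison (Panos et al., 2018; Ketenci et al., 2023).

Our first contribution is to quantify the loss, for squared-exponential kernels on a periodic lattice, Gaussian noise and a known, smooth, well-conditioned mixing function. A dense precision requires only that the pseudo-points *interpolate* the informative Fourier modes. A block-diagonal precision requires them to *integrate products* of these modes with positive weights. This leads to a lower bound in terms of sphere packing. For isotropic kernels, it is attained in every dimension where a lattice meets the Cohn–Elkies bound. When the degrees of freedom are finite, attaining it uses an unrestricted variational distribution for the scales.

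Our second contribution is an obstruction specific to models with several components. Distinct kernels are what makes gp-NICA identifiable, but they also enlarge the set of frequencies that the coupling between components must reproduce. We construct planar examples in which the loss is an arbitrarily large factor, and a linear Gaussian example in which it is quadratic.

## 2 BACKGROUND

### 2.1 Pseudo-Point Posteriors

A $t$-process is a GP multiplied by $\tau^{-1/2}$, where $\tau$ is Gamma distributed. Let $s$ be the vector of latent fields, $\tau$ the vector of their scale variables, and $u=(s(z_1),\dots,s(z_J))\in\mathbb R^{NJ}$. We consider variational distributions

$$q(ds,d\tau)=q(d\tau)\,q_\tau(ds),\qquad q_\tau(ds)\propto \exp\{-\tfrac12u^\top\Lambda u+b^\top u\}\,p(ds\mid\tau). \tag{1}$$

The locations $z_r$, the vector $b$ and the distribution $q(d\tau)$ are free.

- In the **dense family**, $\Lambda$ is any positive semidefinite matrix.
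- In the **block family**, $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_J)$ with positive semidefinite $N\times N$ blocks.

Hälvä et al. (2024) use the block family with a product of Gamma distributions for $q(d\tau)$. Their lower bound equals $\log p(x)-\mathrm{KL}(q\|\Pi)$, where $\Pi$ is the exact posterior (see Matthews et al., 2016). We write $\mathrm{Gap}(J)$ for the infimum of $\mathrm{KL}(q\|\Pi)$ over a family. All variational parameters may depend on the data.

### 2.2 Sphere Packing

Let $\delta_d^{\rm lat}$ be the greatest density of a lattice packing of balls in $\mathbb R^d$. With $B$ the unit ball and $|\cdot|$ volume, the bound of Cohn and Elkies (2003) is

$$\delta_d^{\rm LP}=\inf_F\ |B|\,F(0)/\hat F(0).$$

The infimum is over real even Schwartz functions with $\hat F\ge0$, $\hat F(0)>0$, and $F\le0$ outside $2B$.

One has $\delta_d^{\rm lat}\le\delta_d^{\rm LP}\le2^{-(0.599+o(1))d}$ (Cohn and Zhao, 2014). The first inequality is an equality for $d=1$, for $d=8$ (Viazovska, 2017) and for $d=24$ (Cohn et al., 2017). A recent computer-assisted preprint establishes equality for $d=2$ (OpenAI, 2026).

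For a bounded open set $K$, we write $\Delta(K)$ for the infimum of the determinants of lattices with no nonzero point in $K$.

## 3 MODEL DEFINITION

The sites form the lattice $\mathbb L=(n^{-1}\mathbb Z/\mathbb Z)^d$ in the torus $\mathbb R^d/\mathbb Z^d$, and $m=n^d$. The observations are

$$x_l=f(s(l))+\sigma\xi_l,\qquad l\in\mathbb L,$$

with $\sigma>0$ and independent standard Gaussian vectors $\xi_l\in\mathbb R^M$.

We assume that $f:\mathbb R^N\to\mathbb R^M$ is smooth, that its derivatives of each order $\ge1$ are bounded, and that $|f(y)-f(y')|\ge c|y-y'|$ for some $c>0$. This covers injective linear maps, and networks with injective weight matrices and an activation such as $y+\tanh y$.

The components are $s^{(i)}=\tau_i^{-1/2}\zeta_i$, with all $\tau_i$ and $\zeta_i$ independent. Here $\tau_i\sim\mathrm{Gamma}(\nu_i/2,\nu_i/2)$, and $\tau_i=1$ if $\nu_i=\infty$. The field $\zeta_i$ is a centred GP with kernel

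$$\kappa^{(i)}(l,l')=\sum_{k\in\mathbb Z^d}\exp(-|k|_i^2)\,e(k\cdot(l-l')),\qquad e(y)=\exp(2\pi\sqrt{-1}\,y),$$

where $|\cdot|_i^2$ is a positive definite quadratic form. This is the periodized squared-exponential kernel with an arbitrary lengthscale matrix. Its variance can be absorbed into $f$. Put

$$E_i=\{k\in\mathbb R^d:|k|_i<1\},\qquad v=\max_i|E_i|,\qquad R=\sqrt{\log m}.$$

The modes of $\zeta_i$ with variance above $1/m$ are the integer points of $RE_i$. Thus the data are informative about a number of modes of order $R^d$.

The model is fixed and known, and $m\to\infty$.

**Definition 1.** A number $\alpha>0$ is *sufficient* for a family if $\mathrm{Gap}(\lfloor\alpha R^d\rfloor)\to0$ in probability. It is *deficient* if $R^d/\mathrm{Gap}(\lfloor\alpha R^d\rfloor)$ is bounded in probability.

A deficient budget therefore loses at least a constant number of nats per informative mode.

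**Definition 2.** Components $i$ and $j$ are *coupled* if $\partial_if\cdot\partial_jf\neq0$ almost everywhere on $\mathbb R^N$.

For analytic $f$, two components are coupled unless their Jacobian columns are orthogonal everywhere.

## 4 NUMBER OF PSEUDO-POINTS

We begin with the benchmark. All proofs are in the appendices.

**Theorem 1.** (Dense precisions). *In the model of Section 3, every $\alpha>v$ is sufficient for the dense family, and every $\alpha<v$ is deficient.*

The main result shows how far the block family falls short of it.

**Theorem 2.** (Block-diagonal precisions). *In the model of Section 3, $\alpha$ is deficient for the block family if*

$$\alpha<\max\Big\{\frac{v}{\delta_d^{\rm LP}},\ \max_{i,j\ \rm coupled}\Big|\frac{E_i+E_j}{2}\Big|\Big\}.$$

*It is sufficient if $\alpha>\Delta(K)$, where $K$ is the union of the Minkowski sums $E_i+E_j$ over all pairs, including $i=j$, for which $\partial_if\cdot\partial_jf$ is not identically zero.*

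The lower bounds in both theorems hold for every $q(d\tau)$, and even if the locations, $\Lambda$ and $b$ depend on $\tau$. In particular, they apply to the algorithm of Hälvä et al. (2024). The upper bounds use the freedom in $q(d\tau)$ allowed in (1), which is immaterial for gp-NICA.

The proof first replaces the nonlinear posterior, conditionally on $\tau$, by a Gaussian. It then shows that a small gap forces the pseudo-points to form an approximate quadrature rule. The difficulty is that the KL divergence penalizes excessive precision only logarithmically, so a good variational solution may contain enormous weights. Lemma 3 shows that these can be deleted.

**Corollary 1.** (Isotropic kernels). *If all $E_i$ are balls, then $\alpha<v/\delta_d^{\rm LP}$ is deficient for the block family and $\alpha>v/\delta_d^{\rm lat}$ is sufficient.*

The resulting overhead relative to the dense family does not depend on $f$, $N$, $\sigma$ or the degrees of freedom:

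| $d$ | Factor in the number of pseudo-points |
|---|---|
| 1 | exactly $1$ |
| 2 | exactly $2\sqrt3/\pi$ |
| 3 | between $1.28$ and $1.351$ |
| 8 | exactly $384/\pi^4\approx3.94$ |
| 24 | exactly $12!/\pi^{12}\approx518$ |
| large | at least $2^{(0.599+o(1))d}$ |

The row $d=3$ uses the numerical bounds of Cohn and Elkies (2003). Only the row $d=2$ uses OpenAI (2026); without it, the numerical bounds place that factor between $1.1026$ and $1.1027$. Our construction places the pseudo-points on an approximation of the dual of the packing lattice, which is hexagonal in the plane.

## 5 EXAMPLES

For isotropic spatial data the overhead is modest. It can be much larger when the components have different orientations.

### 5.1 Crossing Anisotropies

**Corollary 2.** (Unbounded overhead in the plane). *Let $d=N=2$ and $a\ge3$, and let the two components be coupled. Let $E_1$ and $E_2$ be the axis-parallel ellipses with semi-axes $(a,1)$ and $(1,a)$. Then the dense threshold is $v=\pi a$. For the block family, $\alpha<a^2$ is deficient and $\alpha>(a+1)^2+4$ is sufficient.*

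The overhead is thus $a/\pi+O(1)$, and it is caused by the coupling. If the Jacobian columns are orthogonal everywhere, as in independent mechanism analysis (Gresele et al., 2021), then $K=2E_1\cup2E_2$. The Minkowski–Hlawka inequality $\Delta(K)\le|K|$ then bounds the overhead by $8$.

### 5.2 Row and Column Effects

The next example is non-asymptotic and holds for every data set. Let $d=N=2$ and let $n$ be odd. Replace the prior of Section 3 by

$$s^{(1)}(l)=\zeta_1(l_1),\qquad s^{(2)}(l)=\zeta_2(l_2).$$

Here $\zeta_1,\zeta_2$ are independent centred stationary GPs on the circle with spectrum $n^{-1}\exp(-\ell^2k^2/n^2)$, for a fixed $\ell>0$. These are squared-exponential kernels whose lengthscale is a fixed number of pixels in one direction and infinite in the other.

**Theorem 3.** (Quadratic overhead).

*(a) In this model let $f(s)=As$, where the two columns of $A$ are linearly independent and not orthogonal. There is $c=c(A,\sigma,\ell)>0$ such that, for every odd $n$ and every data set, the dense family has $\mathrm{Gap}(\sqrt m)=0$, while the block family has $\mathrm{Gap}(J)\ge c$ for all $J\le m/8$.*

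*(b) Consider any linear mixture of $N$ centred GPs, observed at finitely many sites with Gaussian noise. If the dense family with $J$ points contains the posterior, so does the block family with $NJ(NJ+1)/2+J$ points.*

In (a), the $(NJ)^3$ cost is of order $m^{3/2}$ for the dense family. For the block family it is of order $m^3$, as without pseudo-points. By (b), the exponent 2 is the largest possible for exact inference in linear Gaussian models.

## 6 RELATED WORK

Opper and Archambeau (2009) showed that one Gaussian factor per *observation* suffices for the optimal Gaussian approximation. Panos et al. (2018) proposed one factor per *pseudo-point*, noting that it is generally inexact but flexible in practice. Ketenci et al. (2023) use this form too, and state that its optimum coincides with that of Titsias (2009). The matrix attaining the optimum in their argument is not diagonal in general. Theorems 1 and 2, with $N=1$, $f$ the identity and $d=2$, show that the two optima can differ by a diverging amount.

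Burt et al. (2020) proved that order $(\log m)^d$ pseudo-points are sufficient and necessary for squared-exponential GP regression with Gaussian inputs. Xun (2026) determines the optimal divergence under Gaussian noise within a factor of two, and gives examples in which the response forces many inducing points. These results do not concern diagonal precisions. We know of no earlier result that separates the two families in the number of pseudo-points they need.

Several ideas come from sampling and quadrature:

- The constant $v$ is the density of Landau (1967).
- The link between *lattice* sampling and sphere packing is due to Petersen and Middleton (1962). Our block construction is a lattice rule (Sloan and Joe, 1994).
- Linear programming lower bounds for designs go back to Delsarte et al. (1977) and Yudin (1997).
- Lemma 4 is an approximate form of the classical rank bound for cubature (Stroud, 1971).
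- Theorem 3(b) uses the argument of Tchakaloff (1957).

What we add is that the variational objective imposes these constraints, for arbitrary locations and weights and with a nonlinear likelihood.

**Limitations.** Theorems 1 and 2 are asymptotic in $\log m$, assume a periodic domain, and give no numerical guarantee at a particular image size. They concern inference at the true parameters and say nothing about bias in learning $f$. The bounds of Theorem 2 do not meet in general. For finite degrees of freedom, we do not bound the further loss from restricting $q(d\tau)$ to Gamma distributions.

## 7 CONCLUSION

In the setting studied here, better placement of pseudo-points can improve the block-diagonal posterior only up to a geometric limit. For isotropic planar kernels, that limit is about ten percent above the dense threshold. For high-dimensional index sets, or coupled components with crossing orientations, it is far above. There the form of the pseudo-likelihood has to change if the dense threshold is to be reached.

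## A Appendix: Reduction to a Gaussian Posterior

### A.1 Notation

We write $\|g\|$ for the $C^d$ norm on the torus, $\|g\|_2$ for the $L^2$ norm, and $\|g\|_{\mathbb L}^2=m^{-1}\sum_l|g(l)|^2$. Positive constants $c,C$ may change from line to line, and $m$ is taken large.

Let $\Omega_i(t)=\mathbb Z^d\cap tRE_i$. Let $V(t)$ be the space of $\mathbb R^N$-valued trigonometric polynomials whose $i$th coordinate has spectrum in $\Omega_i(t)$.

Fix $\varepsilon\in(0,1)$ and write $g=g^++g^\perp$, where $g^+$ is the $L^2$ projection onto $V(1+\varepsilon)$. Since $\|g^+\|_{\mathbb L}=\|g^+\|_2$,

$$\|g\|\le R^{O(1)}\big(\|g\|_{\mathbb L}+\|g^\perp\|\big). \tag{2}$$

Stars mark the values that generated the data, and we use the same $(s^*,\tau^*)$ for all $m$. Put $h=s-s^*$ and $\eta=\exp(-R^{d+1})$. Let $\Pi_\tau$ be the posterior of $s$ given $\tau$.

### A.2 Posterior Concentration

**Lemma 1.** *There is a constant $p$ such that, for the norm*

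$$\|h\|_\circ=\max\big\{m^{1/2}R^{-p}\|h\|,\ \tfrac12m^{(1+\varepsilon)/2}\|h^\perp\|\big\},$$

*the following hold with probability tending to one.*

*(i) $|\sum_l\xi_l^*\cdot w(l)|\le C\sqrt m\,R^{d+2}\|w\|$ for all $w\in C^d$.*

*(ii) The set $\mathcal T=\{\tau:\max_i\tau_i\le R^{d+2},\ \Pi_\tau(\|h\|_\circ>1)\le\eta\}$ has $\Pi(\mathcal T)\ge1-\eta$.*

**Proof.** Call an event *rare* if its probability is $O(\exp(-cR^{d+2}))$. For a draw $(s,\tau,\xi,x)$ from the model, Gamma and Gaussian tail bounds give the following outside a rare event:

- $\max_i\tau_i\le R^{d+2}$ and $\|\xi\|_{\mathbb L}^2\le2M$.
- All the sums $\sum_l\xi_le(k\cdot l)$, of which $m$ are distinct, have norm at most $\sqrt mR^{d+2}$. This gives (i), because $\sum_k|\hat w(k)|\le C\|w\|$.
- $|\hat\zeta_i(k)|\le|k|_i^{d+2}\exp(-|k|_i^2/2)$ for all $k\notin\Omega_i(1+\varepsilon)$. Hence $\|\zeta^\perp\|\le m^{-1/2-\varepsilon}$.

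The event $\mathcal E=\{\|x\|_{\mathbb L}\le R\}$ has probability tending to one. On $\mathcal E$, the noise bound and the lower Lipschitz bound give $\|s\|_{\mathbb L}\le CR$.

If also $\tau_i<m^{-\varepsilon}$, then $\|\zeta_i\|_{\mathbb L}^2\le CR^2m^{-\varepsilon}$, and this is rare. Indeed, the discrete Fourier coefficients of $\zeta_i$ are independent Gaussians up to conjugation, and at least $cR^d$ of the complex ones have variance at least $m^{-\varepsilon/2}$. Each of these has squared modulus below $CR^2m^{-\varepsilon}$ with probability at most $CR^2m^{-\varepsilon/2}$.

So on $\mathcal E$, outside a rare event, $\|s^\perp\|\le m^{-(1+\varepsilon)/2}$, and $\|s\|\le R^{O(1)}$ by (2).

Now draw $(s,\tau)$ from the posterior, independently of the truth given $x$, and define $\xi$ by $x=f(s)+\sigma\xi$. This is again a draw from the model, so the bounds apply both to it and to the truth. The function $w=f\circ s-f\circ s^*$ satisfies $\|w\|\le R^{O(1)}\|h\|$ and equals $\sigma(\xi^*-\xi)$ on $\mathbb L$. Therefore

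$$c\|h\|_{\mathbb L}^2\le\|w\|_{\mathbb L}^2=\frac\sigma m\sum_l(\xi_l^*-\xi_l)\cdot w(l)\le\frac{R^{O(1)}}{\sqrt m}\Big(\|h\|_{\mathbb L}+\frac1{\sqrt m}\Big).$$

With (2), this gives $\|h\|\le R^pm^{-1/2}$ for some $p$, and so $\|h\|_\circ\le1$.

By Markov's inequality, with probability tending to one, the posterior probability that $\|h\|_\circ>1$ or $\max_i\tau_i>R^{d+2}$ is at most $\eta^2$. A second application gives (ii). ∎

From now on we work on the event of Lemma 1. Constants and $o(1)$ terms may depend on $s^*$, which is almost surely smooth.

### A.3 Quadratic Surrogates

Let $\Phi(s)=\frac1{2\sigma^2}\sum_l|x_l-f(s(l))|^2$. A convex quadratic function $U$ of finitely many values of $s$ is a *surrogate* if

$$|\Phi(s)-\Phi(s^*)-U(s)|\le o(1)\,(1+\|h\|_\circ)^{d+4}\quad\text{for all }s.$$

**Lemma 2.** *Let $U$ be a surrogate and $\gamma_\tau(ds)\propto\exp(-U(s))\,p(ds\mid\tau)$. Uniformly over $\tau\in\mathcal T$ and Gaussian measures $q$, if one of $\mathrm{KL}(q\|\Pi_\tau)$ and $\mathrm{KL}(q\|\gamma_\tau)$ is at most $2R^d$, then they differ by $o(1)$.*

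**Proof.** We use two results of Borell (1974). Gaussian measures are log-concave. Under a log-concave measure, if a norm is at most 1 with probability at least $2/3$, then each of its moments is bounded by a constant depending only on the order.

Let $B_a=\{\|h\|_\circ\le a\}$. On $B_8$, the density $d\Pi_\tau/d\gamma_\tau$ is constant up to a factor $1+o(1)$. Hence $\gamma_\tau(B_8\setminus B_1)\le2\eta\,\gamma_\tau(B_1)$. For $a=8,16,32,\dots$ and $\lambda=3/a$,

$$(1-\lambda)B_1+\lambda(B_{2a}\setminus B_a)\subset B_8\setminus B_1.$$

Log-concavity gives $\gamma_\tau(B_{2a}\setminus B_a)\le(2\eta)^{a/3}$. Summing, $\gamma_\tau(B_1^c)\le3\eta$. Both measures thus give $B_1$ mass $1-o(1)$, and so

$$|\log(d\Pi_\tau/d\gamma_\tau)|\le o(1)\,(1+\|h\|_\circ)^{d+4}. \tag{3}$$

For any probability measure $\rho$ and event $S$,

$$q(S)\log(1/\rho(S))\le\mathrm{KL}(q\|\rho)+\log2. \tag{4}$$

The hypothesis therefore gives $q(B_1^c)=O(1/R)$. By the moment bound, the right side of (3) has $q$-expectation $o(1)$. ∎

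Let $A(l)$ be the Jacobian of $f$ at $s^*(l)$. Then $G=A^\top A$ is smooth and uniformly positive definite. Define

$$D(h)=\sigma^{-2}\sum_l h(l)^\top G(l)h(l),\qquad L(h)=\sigma^{-1}\sum_l\xi_l^*\cdot A(l)h(l),\qquad U_0=\tfrac12D(h)-L(h).$$

The function $U_0$ is a surrogate. Indeed, the Taylor remainder $f\circ s-f\circ s^*-Ah$ has supremum at most $C\|h\|^2$ and $C^d$ norm at most $C\|h\|^2(1+\|h\|)^d$. Expanding the square and using Lemma 1(i),

$$|\Phi(s)-\Phi(s^*)-U_0|\le C\big(\sqrt mR^{d+2}\|h\|^2(1+\|h\|)^d+m\|h\|^3+m\|h\|^4\big).$$

This is at most $R^{O(1)}m^{-1/2}(1+\|h\|_\circ)^{d+4}$.

## B Appendix: Proofs of Theorems

### B.1 Upper Bounds in Theorems 1 and 2

It suffices to find a surrogate $U$ that equals $\frac12u^\top\Lambda u-b^\top u$ up to a constant, with $\Lambda$ of the required form. We then take $q_\tau=\gamma_\tau$ and $q(d\tau)=\Pi(d\tau\mid\mathcal T)$. Lemma 2 and the chain rule give $\mathrm{KL}(q\|\Pi)=o(1)$.

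Call a linear map $I$ on $C^d$ a *reconstruction* if it depends only on values at $Z=\{z_1,\dots,z_J\}$, fixes $V(1+\varepsilon)$, and has norm $m^{o(1)}$. For such a map,

$$\|Ih-h\|=\|Ih^\perp-h^\perp\|\le m^{-(1+\varepsilon)/2+o(1)}\|h\|_\circ.$$

Consequently

$$|D(Ih)-D(h)|+|L(Ih)-L(h)|\le o(1)(1+\|h\|_\circ)^2. \tag{5}$$

**Dense family.** Let $J=\max_i\#\Omega_i(1+\varepsilon)\sim v(1+\varepsilon)^dR^d$. All these cardinalities are odd, so each $\Omega_i(1+\varepsilon)$ can be enlarged to a symmetric set of $J$ integer points in $[-CR,CR]^d$. This gives $N$ real function spaces of dimension $J$.

Choose $Z$ to maximize the absolute value of the product of their $N$ interpolation determinants, a joint version of Fekete's construction. The maximum is positive, since each determinant is a nonzero analytic function of $Z$. The Lagrange functions $\phi_{ir}$ satisfy $\phi_{ir}(z_r)=1$, and maximality gives $\prod_i|\phi_{ir}(z)|\le1$ for all $z$.

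The Mahler measure $\mathfrak M(\phi)=\exp\int\log|\phi|$ is multiplicative. For trigonometric polynomials of degree $O(R)$ it satisfies $\mathfrak M(\phi)\le\|\phi\|_\infty\le\exp(CR)\,\mathfrak M(\phi)$ (Mahler, 1962). Hence $\prod_i\|\phi_{ir}\|_\infty\le\exp(CR)$.

Each factor is at least 1, so each is at most $\exp(CR)=m^{o(1)}$. Interpolation is therefore a reconstruction $I$. By (5), $U=\frac12D(Ih)-L(Ih)$ is a surrogate.

**Block family.** Let $\Gamma_0$ be a lattice with no nonzero point in $K$. Round a basis of $(1+3\varepsilon)R\Gamma_0$ to integer vectors, which changes the lattice by a linear map within $O(1/R)$ of the identity. The resulting lattice $\Gamma\subset\mathbb Z^d$ has no nonzero point in $(1+2\varepsilon)RK$.

Let $Z$ be the dual lattice of $\Gamma$ modulo $\mathbb Z^d$. It has $J\sim(1+3\varepsilon)^dR^d\det\Gamma_0$ points, and $J^{-1}\sum_re(k\cdot z_r)=\mathbf 1_{k\in\Gamma}$. Averaging over $Z$ thus integrates exactly every trigonometric polynomial with spectrum in $(1+2\varepsilon)RK$. So does averaging over $\mathbb L$.

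Since $2E_i\subset K$, computing the Fourier coefficients in $\Omega_i(1+\varepsilon)$ by averaging over $Z$ gives a reconstruction $I$. Put

$$U=\frac m{2\sigma^2J}\sum_rh(z_r)^\top G(z_r)h(z_r)-L(Ih).$$

This has block form. To compare its quadratic term with $\frac12D(h)$, make two replacements in both:

1. Replace $h$ by $h^+$.
2. Replace $G$ by its Fourier truncation to $\varepsilon R\bigcap_iE_i$. As $G$ is smooth, the uniform error is smaller than every power of $1/R$.

Each replacement costs $o(1)\|h\|_\circ^2$. Afterwards the summand has spectrum in $(1+2\varepsilon)RK$, so the two quadratic terms are equal. With (5), $U$ is a surrogate.

Since $\varepsilon$ and $\Gamma_0$ are arbitrary, both upper bounds follow. ∎

### B.2 Lower Bounds in Theorems 1 and 2

Suppose $\mathrm{KL}(q\|\Pi)\le R^d$. By (4), $q(\mathcal T^c)=O(1/R)$. The chain rule gives a $\tau\in\mathcal T$ with $\mathrm{KL}(q_\tau\|\Pi_\tau)\le2\,\mathrm{KL}(q\|\Pi)$. By Lemma 2 with $U=U_0$,

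$$\mathrm{KL}(q_\tau\|\gamma_\tau)\le2\,\mathrm{KL}(q\|\Pi)+o(1).$$

The prior's reproducing kernel Hilbert space has norm $\|g\|_\tau^2=\sum_{i,k}\tau_i\exp(|k|_i^2)|\hat g_i(k)|^2$. On it, $\gamma_\tau$ and $q_\tau$ have precision forms

$$P(g)=\|g\|_\tau^2+D(g),\qquad Q(g)=\|g\|_\tau^2+g(Z)^\top\Lambda\,g(Z).$$

Let $\theta_1,\theta_2,\dots$ be the eigenvalues of $Q$ relative to $P$. All but finitely many equal 1. Dropping the mean term in the Gaussian KL formula gives

$$\mathrm{KL}(q_\tau\|\gamma_\tau)\ge\Psi:=\tfrac12\sum_a(\theta_a^{-1}-1+\log\theta_a)\ge c\sum_a\min\{(\theta_a-1)^2,1\}. \tag{6}$$

It remains to prove a deterministic statement. *For fixed $G$, along any sequence with $m\to\infty$, $\max_i\tau_i\le R^{d+2}$ and $\Psi=o(R^d)$, the limit inferior of $J/R^d$ is at least the claimed bound.* By contraposition, a smaller $\alpha$ forces $\Psi\ge c(G,\alpha)R^d$ for all large $m$, and is therefore deficient.

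Fix such a sequence and put

$$\mathcal S(g)=\frac{\sigma^2}m\,g(Z)^\top\Lambda\,g(Z),\qquad\mathcal G(g)=\int g^\top Gg.$$

Call a sequence of quadratic forms *negligible* if, for each $t<1$, its absolute value is at most $o(1)\|g\|_2^2$ on a subspace of $V(t)$ of codimension $o(R^d)$. Sums of negligible forms are negligible.

The form $\mathcal S-\mathcal G$ is negligible. To see this, note that on $V(t)$

$$m^{-1}\|g\|_\tau^2\le R^{d+2}m^{t^2-1}\|g\|_2^2,\qquad \Big|\frac{\sigma^2}mD(g)-\mathcal G(g)\Big|\le\frac{R^{O(1)}}n\|g\|_2^2.$$

By (6), for $\beta\le1$ we have $|Q-P|\le\beta P$ on a subspace of codimension at most $C\Psi/\beta^2$. Now let $\beta\to0$ slowly.

**Dense family.** The form $\mathcal S$ vanishes on the functions in $V(t)$ that have only an $i$th coordinate and are zero on $Z$. They form a space of dimension at least $\#\Omega_i(t)-J$, on which $\mathcal G\ge c\|g\|_2^2$. Hence $J\ge t^d|E_i|R^d-o(R^d)$. Letting $t\to1$ completes Theorem 1. ∎

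**Block family.** Now $\mathcal S(g)=\int g^\top d\mu\,g$ for the matrix-valued measure $\mu=\frac{\sigma^2}m\sum_r\Lambda_r\delta_{z_r}$.

**Lemma 3.** *Deleting some atoms of $\mu$ gives a measure $\mu'$ such that, for all $i,j$ and $t<1$,*

$$\sum_{k\in\mathbb Z^d\cap tR(E_i+E_j)}|\hat\mu'_{ij}(k)-\hat G_{ij}(k)|^2\to0.$$

**Proof.** *Step 1: few cubes are heavy.* Let $n_i=\#\Omega_i(1/2)$. Among scalar polynomials with spectrum in $\Omega_i(1/2)$, there is a subspace $W_i$ of codimension $o(R^d)$ on which $\int\phi^2d\mu_{ii}\le C\|\phi\|_2^2$. The function

$$z\mapsto\max\{\phi(z)^2:\phi\in W_i,\ \|\phi\|_2=1\}$$

is at most $n_i$ and has integral $\dim W_i$. So outside a set of volume $o(1)$, it is at least $n_i/2$ for every $i$.

Every such $\phi$ has $|\nabla\phi|\le CR\sqrt{n_i}$. Partition the torus into cubes of side $1/\lceil C_1R\rceil$, with $C_1$ large. If $\phi(z)^2\ge n_i/2$, then $\phi^2\ge n_i/8$ on the cube containing $z$.

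Hence every cube not contained in the exceptional set has $\operatorname{tr}\mu(\text{cube})\le C_2R^{-d}$. Call a cube *heavy* if it violates this bound. There are $o(R^d)$ heavy cubes.

Let $\mu''$ be the restriction of $\mu$ to them, and $\mu'=\mu-\mu''$. Denote the corresponding forms by $\mathcal S''$ and $\mathcal S'$.

*Step 2: $\mathcal S'$ is bounded.* For $g\in V(1)$, the Sobolev inequality on each cube gives

$$\mathcal S'(g)\le C_2R^{-d}\sum_{\rm cubes}\sup|g|^2\le C\sum_{a=0}^dR^{-2a}\|\nabla^ag\|_2^2\le C\|g\|_2^2.$$

*Step 3: $\mathcal S''$ is negligible.* Fix $t<t'<1$. Choose $c$ so small that multiplication by a polynomial of degree at most $cR$ in each variable maps $V(t)$ into $V(t')$. The product Fejér kernel of degree $\lfloor cR\rfloor$ has at least half of its mass within distance $C/R$ of the origin.

Let $w$ be twice the convolution of this kernel with the indicator of the $C/R$-neighbourhood of the heavy cubes. Then $0\le w\le2$, $w\ge1$ on heavy cubes, and $\int w^2=o(1)$.

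Apply the negligibility of $\mathcal S-\mathcal G$ on $V(t')$ to $wg$. On a subspace of $V(t)$ of codimension $o(R^d)$, we get

$$0\le\mathcal S''(g)\le\mathcal S(wg)\le C\int w^2|g|^2.$$

The last form has trace $C\dim V(t)\int w^2=o(R^d)$ on $V(t)$. All but $o(R^d)$ of its eigenvalues are therefore $o(1)$.

*Step 4: Fourier coefficients.* The form $\mathcal S'-\mathcal G$ is bounded and negligible. Its squared Hilbert–Schmidt norm on $V(t')$ is thus $o(R^d)$. In the Fourier basis, its $(i,j)$ block has entries $(\hat\mu'_{ij}-\hat G_{ij})(k-k')$, with $k\in\Omega_i(t')$ and $k'\in\Omega_j(t')$.

Every integer point of $tR(E_i+E_j)$ occurs as $k-k'$ at least $cR^d$ times. Indeed, write it as $y-y'$ with $y\in tRE_i$ and $y'\in tRE_j$, and take any integer $k$ within a small multiple of $R$ of $y$. The lemma follows. ∎

**Lemma 4.** *Let $\lambda$ be a signed measure with at most $J$ atoms and no other mass, and let $\Omega\subset\mathbb Z^d$ be finite. If $\sum_{k\in\Omega-\Omega}|\hat\lambda(k)-\mathbf 1_{k=0}|^2\le\beta^2$, then $J\ge(1-\beta^2)\,\#\Omega$.*

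**Proof.** The matrix $(\hat\lambda(k-k'))_{k,k'\in\Omega}$ has rank at most $J$. Its squared Hilbert–Schmidt distance from the identity is therefore at least $\#\Omega-J$. By hypothesis, it is at most $\beta^2\#\Omega$. ∎

Suppose now that $i=j$, or that $i$ and $j$ are coupled. Each $s^*(l)$ has a density, so by Fubini's theorem, almost surely $G_{ij}\ne0$ almost everywhere.

Given $\beta\in(0,1)$, choose a fixed real trigonometric polynomial $w$ with $\|wG_{ij}-1\|_2<\beta$. If $i=j$, we can take $w>0$. Put $\lambda=w\mu'_{ij}$. Multiplication by $w$ convolves Fourier coefficients with a fixed finite sequence. So Lemma 3, used with a slightly larger $t$, gives for large $m$

$$\sum_{k\in\mathbb Z^d\cap tR(E_i+E_j)}|\hat\lambda(k)-\mathbf 1_{k=0}|^2\le\beta^2. \tag{7}$$

*The coupling bound.* Apply Lemma 4 with $\Omega=\mathbb Z^d\cap\frac{tR}2(E_i+E_j)$. Letting $\beta\to0$ and $t\to1$ gives $\liminf J/R^d\ge|(E_i+E_j)/2|$.

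*The packing bound.* Take $i=j$, so that $\lambda=\sum_r\lambda_r\delta_{z_r}$ has nonnegative weights. Let $F$ be as in Section 2.2, with $B$ replaced by $E_i$. A linear change of variables shows that this does not alter $\delta_d^{\rm LP}$. By Poisson summation, $\hat F\ge0$ and the Cauchy–Schwarz inequality,

$$\sum_kF\Big(\frac k{tR}\Big)|\hat\lambda(k)|^2=(tR)^d\sum_{r,r'}\lambda_r\lambda_{r'}\sum_{y\in\mathbb Z^d}\hat F\big(tR(z_r-z_{r'}+y)\big)\ge(tR)^d\hat F(0)\,\frac{\hat\lambda(0)^2}J.$$

We have $F\le0$ outside $2E_i$ and $F\le F(0)$ everywhere. By (7), the left side is at most $F(0)(\hat\lambda(0)^2+\beta^2)$, and $\hat\lambda(0)\ge1-\beta$. Thus

$$\frac J{R^d}\ge\frac{t^d\hat F(0)}{F(0)\big(1+\beta^2/(1-\beta)^2\big)}.$$

Let $\beta\to0$ and $t\to1$, and optimize over $F$ and $i$. This gives $\liminf J/R^d\ge v/\delta_d^{\rm LP}$ and completes Theorem 2. ∎

### B.3 Proofs of the Corollaries

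In Corollary 1, $K=2E$ for the largest ball $E$. A lattice has no nonzero point in $2E$ exactly when it packs translates of $E$. Hence $\Delta(K)=v/\delta_d^{\rm lat}$.

In Corollary 2, $E_1+E_2\supset(-a,a)^2$, which gives the lower bound. For the upper bound, $K$ lies in the disc of radius $2a$. Every $y\in K$ also satisfies $\max_i|y_i|<a+1$ or $\min_i|y_i|<2$.

Consider the square lattice generated by $(a+1,2)$ and $(-2,a+1)$. Up to quarter turns, its only possible nonzero points in that disc are $(a+1,2)$ and $(a-1,a+3)$. For $a\ge3$, neither lies in $K$. Its determinant is $(a+1)^2+4$. ∎

### B.4 Proof of Theorem 3

**(a)** The values of $s$ at the $n$ diagonal points $(r/n,r/n)$ determine $s$ on all of $\mathbb L$. The likelihood is thus itself a dense factor, and $\mathrm{Gap}(n)=0$.

For the block family, the posterior is Gaussian, so (6) applies directly with $G=A^\top A$ and the present prior norm. If $\mathrm{KL}(q\|\Pi)$ is below a small absolute constant, all $\theta_a$ are at most 2. Then $\sum_a(\theta_a-1)^2\le C\,\mathrm{KL}(q\|\Pi)$.

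Write $n=2n'+1$. Let $V$ consist of the functions $(\phi_1(l_1),\phi_2(l_2))$, where $\phi_1,\phi_2$ are trigonometric polynomials of degree at most $n'$. On $V$, we have $\frac{\sigma^2}mD=\mathcal G$ exactly, and the squared prior norm is at most $n\exp(\ell^2/4)\|g\|_2^2$. So on $V$,

$$\frac{\sigma^2}mP(g)\le C\|g\|_2^2,\qquad\frac{\sigma^2}m(Q-P)=\mathcal S-\mathcal G.$$

The squared Hilbert–Schmidt norm of $\mathcal S-\mathcal G$ on $(V,\|\cdot\|_2)$ is therefore at most $C\,\mathrm{KL}(q\|\Pi)$. Its off-diagonal block gives

$$\sum_{|k_1|,|k_2|\le n'}|\hat\mu_{12}(k)-G_{12}\mathbf 1_{k=0}|^2\le C\,\mathrm{KL}(q\|\Pi).$$

Apply Lemma 4 to $\lambda=\mu_{12}/G_{12}$ and $\Omega=\{0,\dots,n'\}^2$. Since $\#\Omega\ge m/4$, the condition $J\le m/8$ forces $C\,\mathrm{KL}(q\|\Pi)\ge G_{12}^2/2$.

**(b)** Write $f(s)=As$. Exactness means that the log-likelihood equals $-\frac12u^\top\Lambda u+b^\top u$, up to a constant, on the prior's reproducing kernel Hilbert space. In particular, on that space,

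$$\sigma^{-2}\sum_l|Ag(l)|^2=g(Z)^\top\Lambda\,g(Z).$$

Each summand is nonnegative, so it vanishes when $g(Z)=0$ and is a quadratic form in $g(Z)$. Such forms span a space of dimension at most $NJ(NJ+1)/2$.

By Carathéodory's theorem for cones, the sum is a nonnegative combination of at most that many summands. Each is a block factor at one site. Adding the original $J$ locations, with zero precision and linear term $b$, reproduces the likelihood. ∎
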